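# From Ridge to Lasso: A Phase Transition in Robust Regression over Averaged Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging the squared residual over a box of data perturbations gives ridge regression, while the worst case over the same box gives an estimator that selects features. We ask where feature selection begins when one minimizes the $q$-th moment of the residual. For Gaussian designs with $n$ samples and $k\gg n$ features, we show that the solution converges to a soft thresholding of the true coefficients, with an explicit threshold. For a noiseless signal with $s$ equal nonzero coefficients and a small radius, the limiting relative error is $\min\{1,3sk/q\}$ over the box and $\min\{1,sk/q\}$ over the uncertainty set of the lasso. We then optimize over the uncertainty set. Among convex sets that treat the features symmetrically, the smallest $q$ that recovers $s$-sparse signals is of order $sk/n$. No uncertainty set fixed in advance, symmetric or not, recovers all one-sparse signals when $q=o(k/n)$.

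## 1 Introduction

Regression data are rarely exact. Robust regression accounts for this by specifying a set of plausible perturbations of the data matrix and fitting coefficients that perform well across the set. The modeler must choose both the set and the way losses are aggregated over it.

The classical choice is the worst case. When each feature is perturbed separately, it produces the square-root lasso (Xu et al. 2010), which learns a sparse model from far fewer samples than features. Bertsimas and Ma (2023) proposed the less conservative choice of averaging the squared loss uniformly over the set. They showed that the standard symmetric sets then all produce ridge regression. The same uncertainty can therefore lead to feature selection or to none, depending only on the aggregation.

This raises the question of how far one must move from the average toward the worst case before features are selected, and whether a well-chosen uncertainty set shortens the distance. We measure the distance by the order $q$ of the moment being minimized, so that $q=2$ is the averaged formulation and $q=\infty$ is the worst case.

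We find a sharp transition. Below a critical order, the solution vanishes asymptotically. Above it, the features enter in decreasing order of magnitude, at values of $q$ given in closed form.

### 1.1 Related Literature

#### 1.1.1 Robustness and Regularization

The worst-case equivalences are due to El Ghaoui and Lebret (1997) and Xu et al. (2010), and were characterized by Bertsimas and Copenhaver (2018). Ribeiro et al. (2023) study the worst case over a box. Stefansson et al. (2026) study a family of worst-case problems joining it to the square-root lasso. On the averaged side, the link between input noise and ridge regression goes back at least to Bishop (1995).

#### 1.1.2 Between the Average and the Worst Case

Rice et al. (2021) introduced the scale of $L_q$ norms over perturbations, applied sample by sample, together with methods to estimate these norms. Robey et al. (2022) instead disregard a small fraction of the perturbations. In Gaussian models, they show that the population cost of robustness vanishes in high dimension for every fixed positive fraction, but not for fraction zero. To our knowledge, the point at which feature selection appears has not been determined on either scale.

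#### 1.1.3 Sparse Signals and Non-Sparse Estimators

Rotation-invariant methods need many samples to learn sparse signals (Ng 2004; Warmuth et al. 2024). Our estimators are generally not rotation invariant when $q>2$, and our last lower bound assumes no invariance. Sharp rates are known for minimum $\ell_p$-norm interpolation (Donhauser et al. 2022), and bias bounds are known for uniformly convex norms (Kur and Bizeul 2026).

Two existing ideas guide our proof. First, many irrelevant features can absorb a residual at a small Euclidean cost (Kobak et al. 2020; Koehler et al. 2021). Zhou and Ge (2023) use this to fit the signal with a sparse component and the noise with a dense one. Second, moments of Rademacher sums are equivalent, up to constants, to an optimal splitting into $\ell_1$ and $\ell_2$ parts (Montgomery-Smith 1990; Hitczenko 1993). Locating the transition requires bounds that lose no constant factor.

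### 1.2 Contributions

- We give the limit of the estimator in closed form for the box, the lasso set, and a family of batch sets. The signal need not be sparse (Theorem 1).
- We prove that $sk/n$ is the optimal order among feature-symmetric convex sets. It is attained when all samples share the same perturbation (Theorem 2 and Corollary 2).
- We show that the ellipsoidal, box, diamond, budget and Schatten sets of Bertsimas and Ma learn nothing when $n$ and $q$ are $o(k)$, whatever their radius (Theorem 2).
- We prove that order $k/n$ is necessary for every uncertainty set fixed in advance, including non-symmetric polytopes (Theorem 3).

### 1.3 Structure of the Paper

Section 2 introduces the uncertainty sets and Section 3 the formulation. Section 4 develops moment bounds for symmetric and non-symmetric sets. Section 5 proves the main theorems, and Section 6 concludes.

## 2 Brief Overview of Robust Regression

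### 2.1 Norms

For a random vector $Y$, let $\|Y\|_{L_q}=(\mathbb E\|Y\|_2^q)^{1/q}$. We write $\Delta_j$ for the $j$-th column of $\Delta$ and $\mathbf e_j$ for the $j$-th basis vector. The vector $\beta_S$ agrees with $\beta$ on $S$ and is zero elsewhere. The letter $C$ denotes absolute constants.

### 2.2 Uncertainty Sets

An uncertainty set is a compact convex set $\mathcal U\subset\mathbb R^{n\times k}$. The perturbation $\Delta$ is uniform on $\mathcal U$ within its affine hull, and $\bar\Delta=\mathbb E\Delta$. We assume that $\Delta\beta$ is nonconstant for every $\beta\ne0$, which holds whenever $\mathcal U$ has nonempty interior.

We call $\mathcal U$ *feature-symmetric* if it is invariant under permutations and sign changes of the columns. For such a set, define
$$\Sigma=\mathbb E\,\Delta_1\Delta_1^\top,\qquad \lambda=\operatorname{tr}\Sigma,\qquad d=\lambda/\|\Sigma\|_{\rm op}.$$
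Thus $d$ is the effective number of directions in which a feature is perturbed. Entrywise $\ell_p$ balls, budget sets and Schatten balls are feature-symmetric with $d=n$.

We obtain exact results for the following sets, which we call the *product sets*.

- The **lasso set** is $\{\Delta:\|\Delta_j\|_2\le\rho\sqrt n\text{ for all }j\}$.
- The **batch set** divides the samples into $d$ batches of equal size. It requires $|\Delta_{ij}|\le\rho$ and that rows in the same batch be equal. The case $d=n$ is the **box**. The case $d=1$ is the **offset set**, which models one calibration error per feature.

We attach to each product set a variance parameter $v$ and a *critical order* $q_0=k/(nv)$.

| Set | $\lambda$ | $v$ | $q_0$ |
|---|---|---|---|
| Lasso set | $n^2\rho^2/(n+2)$ | $1/(n+2)$ | $(1+2/n)k$ |
| Box | $n\rho^2/3$ | $1/(3n)$ | $3k$ |
| $d$ batches | $n\rho^2/3$ | $1/(3d)$ | $3dk/n$ |
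| Offset set | $n\rho^2/3$ | $1/3$ | $3k/n$ |

## 3 Robust Regression under Averaged Uncertainty of Order $q$

### 3.1 Characterization

**Definition 1.** Given $X\in\mathbb R^{n\times k}$, $y\in\mathbb R^n$ and $2\le q<\infty$, the estimator of order $q$ is
$$\hat\beta=\arg\min_\beta F(\beta),\qquad F(\beta)=\|y-(X+\Delta)\beta\|_{L_q}.$$
The associated norm on $\mathbb R^k$ is $N(\beta)=\|(\Delta-\bar\Delta)\beta\|_{L_q}$.

**Lemma 1.** *The minimizer exists and is unique, and $F\ge N/2$. If $\mathcal U=-\mathcal U$, then $F(\beta)\ge\max\{\|y-X\beta\|_2,N(\beta)\}$. If $Xb=y$ and $\bar\Delta b=0$, then $F(b)=N(b)$.*

*Proof.* Let $Y=y-(X+\Delta)\beta$. Jensen's inequality gives $\|\mathbb EY\|_2\le F(\beta)$, so $N(\beta)=\|Y-\mathbb EY\|_{L_q}\le2F(\beta)$. Thus $F$ is coercive. The map $\beta\mapsto Y$ is affine and injective, so $F^q$ is strictly convex.

If $\mathcal U=-\mathcal U$, then $\mathbb EY=y-X\beta$. The two vectors $y-X\beta\pm\Delta\beta$ then have the same law and differ by $2\Delta\beta$, which gives $N\le F$. The last claim is immediate. ∎

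### 3.2 Connections to Ridge Regression and Lasso

For a feature-symmetric set and $q=2$, expanding the square gives the formulation of Bertsimas and Ma (2023):
$$F(\beta)^2=\|y-X\beta\|_2^2+\lambda\|\beta\|_2^2.$$
For the lasso set, letting $q\to\infty$ gives $\|y-X\beta\|_2+\Lambda\|\beta\|_1$ with $\Lambda=\rho\sqrt n$ (Xu et al. 2010). For every product set, the critical order combines these two strengths:
$$q_0=\frac{dk}{n}\cdot\frac{\Lambda^2}{\lambda}.$$
All batch sets give the same problem at $q=2$, although their critical orders differ by a factor of up to $n$.

## 4 General Results over Uncertainty Sets

### 4.1 Symmetric Uncertainty Sets

#### 4.1.1 Product Sets

For a product set, write $\Xi=\Delta/(\rho\sqrt n)$ and $Q=qv$. The columns $\Xi_j$ are independent, identically distributed and symmetric. They lie in the unit ball of a subspace of dimension at most $1/v$. We call every unit vector in $\mathbb R^n$ *extremal* for the lasso set, and we call $\mathbf 1/\sqrt n$ extremal for a batch set.

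**Lemma 2.** *For all $x\in\mathbb R^n$, we have $\mathbb E\exp\langle x,\Xi_1\rangle\le\exp(v\|x\|_2^2/2)$. If $u$ is extremal, the even function $\Psi(t)=\log\mathbb E\exp(t\langle u,\Xi_1\rangle)$ satisfies*
$$0\le\Psi''\le v,\qquad \Psi'(t)\ge\frac{vt}{1+vt}\quad(t\ge0).$$

The proof is in Appendix A.

**Lemma 3 (Lower bound).** *For $w\in(-1,1)^k$, let*
$$J(w)=\frac1{2(q-1)v}\sum_j\frac{w_j^2}{(1-|w_j|)^2}.$$
*Then, for all $x\in\mathbb R^n$ and $\beta\in\mathbb R^k$,*
$$\kappa\|x\|_2+\langle w,\beta\rangle\le e^{J(w)}\|x-\Xi\beta\|_{L_q}.$$
*This holds with $\kappa=0$ for every product set, and also with $\kappa=1$ for the lasso set.*

*Proof.* Take an extremal $u$, in the direction of $x$ if $\kappa=1$. Put $\xi_j=\langle u,\Xi_j\rangle$ and $V=\kappa\|x\|_2+\sum_j\beta_j\xi_j$. By the symmetry of $\Xi$, as in Lemma 1, $\|V\|_{L_q}\le\|x-\Xi\beta\|_{L_q}$.

Lemma 2 provides $t_j$ with $\Psi'(t_j)=w_j$ and $v|t_j|\le|w_j|/(1-|w_j|)$. The density $W=\prod_j\exp(t_j\xi_j-\Psi(t_j))$ satisfies $\mathbb E[WV]=\kappa\|x\|_2+\langle w,\beta\rangle$. Moreover,
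$$t\Psi'(t)-\Psi(t)=\int_0^t\alpha\Psi''(\alpha)\,d\alpha\le vt^2/2.$$
With $q'=q/(q-1)$, this yields
$$\log\|W\|_{L_{q'}}=\sum_j\int_1^{q'}\frac{d}{d\alpha}\frac{\Psi(\alpha t_j)}{\alpha}\,d\alpha\le(q'-1)\sum_j\frac{vt_j^2}{2}\le J(w).$$
Hölder's inequality completes the proof. ∎

**Lemma 4 (Upper bound).** *If $Q>1$, then for all $x\in\mathbb R^n$, $a,b\in\mathbb R^k$ and $M>0$,*
$$\|x-\Xi(a+b)\|_{L_q}\le M\exp\left(\frac{\|x\|_2+\|a\|_1}{M}-1+\frac{Q\|b\|_2^2}{2(1-1/Q)^2M^2}+\frac{\log(3Q)}Q\right).$$

*Proof.* We have $\|x-\Xi(a+b)\|_2\le\|x\|_2+\|a\|_1+\|\Xi b\|_2$, and $t\le Me^{t/M-1}$ for all $t$. The unit sphere of the subspace containing the columns has a $(1/Q)$-net of size at most $(3Q)^{1/v}$. On this net, $\max_u\langle u,\Xi b\rangle\ge(1-1/Q)\|\Xi b\|_2$. Lemma 2 therefore gives
$$\mathbb E\exp\left(\frac{q\|\Xi b\|_2}{M}\right)\le(3Q)^{1/v}\exp\left(\frac{vq^2\|b\|_2^2}{2(1-1/Q)^2M^2}\right).$$
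Taking $q$-th roots proves the claim. ∎

#### 4.1.2 General Feature-Symmetric Sets

**Lemma 5.** *Let $\mathcal U$ be feature-symmetric, and let $\varphi(s)=N(\mathbf e_1+\dots+\mathbf e_s)$ for $1\le s\le k$.*

*a) For all $\beta$ and all $S$ of size $s$,*
$$\max\left\{\sqrt\lambda\,\|\beta\|_2,\ \frac{\varphi(s)}s\|\beta_S\|_1\right\}\le N(\beta)\le\varphi(k)\|\beta\|_\infty.$$

*b) $\varphi(k)\le3\sqrt{k\max\{s,q/2\}}\;\varphi(s)/s$.*

*c) If $q\le k$, then $\varphi(k)\le C\sqrt{\lambda k}\,\big(1+\sqrt{q/d}\big)$.*

The proof is in Appendix B.

### 4.2 Non-Symmetric Uncertainty Sets

Without symmetry, $N$ may be very large in some directions. The next lemma finds a large subspace on which it is controlled.

**Lemma 6.** *Let $\mathcal U$ be any uncertainty set, let $0<\delta<1$, and put*
$$L=\max_j\,\min\{N(b):\|b-\mathbf e_j\|_2\le1-\delta\}.\tag{1}$$
*There is a subspace $E_0$ of dimension at least $\delta k$ such that, for every subspace $E\subset E_0$, a standard Gaussian vector $g_E$ in $E$ satisfies $\mathbb E N(g_E)^2\le4qkL^2/\delta^2$.*

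*Proof.* Let $B$ be the matrix whose $j$-th column attains the $j$-th minimum in (1). Then $\|B-I\|_F^2\le(1-\delta)^2k$. Each unit right singular vector $x$ of $B$ with singular value below $\delta/2$ has
$$\|(B-I)x\|_2^2\ge(1-\delta/2)^2\ge1-\delta.$$
There are thus at most $(1-\delta)k$ such singular values. Let $E_0$ be spanned by the left singular vectors of the others.

For a standard Gaussian $g$ and a fixed matrix $A$, we have $\|Ag\|_{L_q}\le\sqrt q\,\|A\|_F$. Jensen's inequality and the triangle inequality in $L_{q/2}$ give
$$\mathbb EN(Bg)^2\le\big(\mathbb E\|(\Delta-\bar\Delta)Bg\|_2^q\big)^{2/q}\le q\sum_jN(B_j)^2\le qkL^2.$$
Since $BB^\top\succeq(\delta^2/4)P_E$, where $P_E$ is the orthogonal projection, $Bg$ has the law of $(\delta/2)g_E$ plus an independent centered Gaussian. The claim follows from the convexity of $N^2$. ∎

## 5 Linear Regression

### 5.1 Problem Setting

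Let $y=X\beta^*+\sigma\varepsilon$, where $X$ and $\varepsilon$ have independent standard Gaussian entries. Since $\hat\beta$ is homogeneous in $y$, we normalize $\|\beta^*\|_2^2+\sigma^2=1$. A signal is *flat $s$-sparse* if it has $s$ nonzero entries, all of the same magnitude.

For $t>0$, let $\operatorname{soft}_t$ apply the map $x\mapsto\operatorname{sign}(x)(|x|-t)_+$ to each coordinate. Define
$$G(t)=\frac{\sigma^2}{t^2}+\sum_j\min\left\{\frac{|\beta_j^*|^2}{t^2},\frac{|\beta_j^*|}{t}\right\},\qquad R(t)^2=\sigma^2+\sum_j\min\{|\beta_j^*|^2,t^2\}.$$
The function $G$ decreases continuously and strictly from $\infty$ to $0$. So does $R(t)/t$ when $\sigma>0$.

### 5.2 Equivalence with Soft Thresholding

All parameters, including $\beta^*$, may depend on $n$.

**Theorem 1 (Ridge-to-lasso transition).** *Let $\mathcal U$ be a product set and let $\gamma=q/q_0$. Suppose that $n\to\infty$, $n=o(k)$, $\liminf\gamma>0$ and $\gamma\log k=o(n)$. Then*
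$$\|\hat\beta-\operatorname{soft}_\tau(\beta^*)\|_2\to0\quad\text{in probability}$$
*in each of the following cases.*

*a) The radius satisfies $\gamma\rho^2\to0$, and $\tau=G^{-1}(\gamma)$.*

*b) $\mathcal U$ is the lasso set with any radius $\rho>0$, $\liminf\sigma>0$, and $\tau=\max\{G^{-1}(\gamma),\tau_\rho\}$, where $\tau_\rho>0$ solves $\tau_\rho=\rho R(\tau_\rho)$.*

Case (a) includes the usual lasso tuning $\rho\asymp\sqrt{\log k/n}$.

*Proof.* Write $Z=X/\sqrt n$, $\bar y=y/\sqrt n$ and $\bar\varepsilon=\varepsilon/\sqrt n$. Then $\hat\beta$ minimizes
$$f(\beta)=\|(\bar y-Z\beta)/\rho-\Xi\beta\|_{L_q}.$$
Note that $q\ge Q=\gamma k/n\to\infty$. Set $a=\operatorname{soft}_\tau(\beta^*)$, $c=\beta^*-a$, $R=R(\tau)$, and
$$M=\tau G(\tau)=\|a\|_1+\frac{R^2}\tau,\qquad\theta=\frac{G(\tau)}\gamma\le1,\qquad z=\frac R{\tau\sqrt\gamma}.$$
The definitions and the inequalities $R^2\le\tau^2G(\tau)\le1$ give
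$$z\le1,\qquad M\le\sqrt\gamma,\qquad Mz=\theta R\sqrt\gamma,\qquad Mz^2=\theta R^2/\tau,\tag{2}$$
$$\|c/\tau\|_\infty\le1,\qquad\|c/\tau\|_2^2\le\gamma,\qquad\langle c/\tau,a\rangle=\|a\|_1.\tag{3}$$
In case (a), $\theta=1$. In case (b), $\rho\le\tau/R$, with equality if $\theta<1$, and hence $\rho M\le\langle c,a\rangle/R+R\le2$.

**Step 1: a dual vector.** We work on an event of probability tending to one, on which the Gaussian estimates below hold with deterministic $o(1)$ terms.

The vector $p=\bar y-Za=Zc+\sigma\bar\varepsilon$ has independent $\mathcal N(0,R^2/n)$ entries. Standard concentration gives
$$\|p\|_2=(1+o(1))R,\qquad\big\|\tfrac nkZZ^\top-I\big\|_{\rm op}=o(1).\tag{4}$$
Let $w=Z^\top p/\tau$. Conditioning each row of $Z$ on $p$ shows that
$$w=\frac{\|p\|_2^2}{R^2}\,\frac c\tau+\frac{\|p\|_2}{\tau\sqrt n}\,g,\qquad g\sim\mathcal N\big(0,I-cc^\top/R^2\big).$$
We have $\|g\|_2^2=(1+o(1))k$ and $\|g\|_\infty\le2\sqrt{\log k}$. Since $R/\tau=z\sqrt\gamma$, $\gamma\log k=o(n)$ and $\gamma=o(Q)$, it follows that
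$$\|w-c/\tau\|_\infty=o(1),\qquad\|w\|_2^2=(z^2+o(1))Q,\qquad\|w\|_3^3=o(Q).\tag{5}$$
The last estimate uses $\|w\|_3^3\le4\gamma+4\|w-c/\tau\|_\infty\|w-c/\tau\|_2^2$.

Let $r=\bar y-Z\hat\beta$. Then $Z\hat\beta=p+Za-r$, so (3)–(5) give
$$\langle w,\hat\beta\rangle=(1+o(1))M-\langle p,r\rangle/\tau.\tag{6}$$

**Step 2: the optimal value.** Consider $a+b'$ with $b'=\theta Z^\top(ZZ^\top)^{-1}p$. Its residual is $(1-\theta)p$. In both cases $(1-\theta)R/\rho=(1-\theta)R^2/\tau$. Thus (2) and (4) give
$$\frac{(1-\theta)\|p\|_2}\rho+\|a\|_1=(1-z^2+o(1))M,\qquad Q\|b'\|_2^2=(z^2+o(1))M^2.$$
Lemmas 1 and 4 now yield
$$\|r\|_2/\rho\le f(\hat\beta)\le f(a+b')\le M\exp(-z^2/2+o(1)).\tag{7}$$

Set $\kappa=0$ in case (a) and $\kappa=1$ in case (b), and define
$$\Gamma=\kappa\|r\|_2/\rho-\langle p,r\rangle/\tau.$$
In case (a), $|\langle p,r\rangle|/\tau\le(1+o(1))\sqrt\gamma\rho M=o(M)$. In case (b), $|\langle p,r\rangle|/\tau\le(1+o(1))\|r\|_2/\rho$. In both cases, therefore,
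$$\Gamma\ge-o(M),\qquad|\langle w,\hat\beta\rangle|\le3M.\tag{8}$$

**Step 3: perturbing the dual vector.** Let $T=\{j:|c_j|>\tau/2\}$. This set contains the support of $a$, and $|T|\le4\gamma$ by (3). Define
$$H=\{h\in\mathbb R^k:h_T=0,\ \|h\|_\infty\le1,\ \|h\|_2^2\le Q\}.$$
Fix $0<\eta\le1/5$, and for $h\in H$ put $w'=(1-\eta^2)w+\eta h$. In this step, $o(1)$ terms may depend on $\eta$ but are uniform in $h$.

On $T$ we have $|w_j'|\le1-\eta^2/2$ for large $n$. These coordinates contribute $O(\gamma\eta^{-4}/Q)=o(1)$ to $J(w')$. Outside $T$ we have $|w_j'|\le3/4$, and in this range $x^2/(1-|x|)^2\le x^2+20|x|^3$. Also $\|w'\|_3^3\le o(Q)+4\eta^3Q$. Together with (5), this gives
$$J(w')\le\frac{z^2}2+\frac{\eta\langle w,h\rangle}Q+C\eta^2+o(1).$$
Apply Lemma 3 to $w'$ and use (7). The terms $z^2/2$ cancel. Since $|\langle w,h\rangle|\le(1+o(1))Q$, we obtain
$$\frac{\kappa\|r\|_2}\rho+\langle w',\hat\beta\rangle\le M\left(1+\frac{\eta\langle w,h\rangle}Q+C\eta^2+o(1)\right).$$
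Let $b=(M/Q)w=\theta\frac nkZ^\top p$. Substituting (6) and (8) gives
$$\Gamma+\eta\langle h,\hat\beta-b\rangle\le(C\eta^2+o(1))M\qquad(h\in H).$$
We have $0\in H$ and $\Gamma\ge-o(M)$, and $\eta$ is arbitrarily small. Hence
$$\Gamma=o(M),\qquad\sup_{h\in H}\langle h,\hat\beta-b\rangle=o(M).\tag{9}$$

**Step 4: locating the minimizer.** The set $H$ is the intersection of a cube and a ball, so its support function is the infimal convolution of their support functions. By (9), we can write $(\hat\beta-b)_{T^c}=x'+x''$, with both terms supported outside $T$ and
$$\|x'\|_1+\sqrt Q\,\|x''\|_2=o(M)=o(\sqrt\gamma).$$
Thus $\|x''\|_2=o(\sqrt{n/k})$. By (4), the vectors $Zx''$, $b$ and $Zb-\theta p$ all have norm $o(1)$.

It remains to show that $D=\hat\beta-a-b-x''$ tends to zero. Since $D_{T^c}=x'$, we have $\|D\|_1\le2\sqrt\gamma\,\|D\|_2+o(\sqrt\gamma)$. Consequently,
$$\sqrt{\tfrac{\log k}n}\,\|D\|_1=o(1+\|D\|_2),\qquad\|ZD-(1-\theta)p+r\|_2=o(1).\tag{10}$$

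We claim that $\|ZD\|_2=o(1+\|D\|_2)$. In case (a), this follows from $\theta=1$ and $\|r\|_2\le(1+o(1))\rho\sqrt\gamma\to0$.

In case (b), we have $\|r\|_2\le3$ by (7), and $\rho\Gamma=o(1)$ by (9). Since $\rho\|p\|_2/\tau\le1+o(1)$, this gives $\|r\|_2\le|\langle p,r\rangle|/\|p\|_2+o(1)$. So $r$ is within $o(1)$ of the line through $p$, and $\|ZD-tp\|_2=o(1)$ for some scalar $t$. Now take the inner product with $\bar\varepsilon$. The Gaussian estimates
$$\|\bar\varepsilon\|_2\le2,\qquad\langle\bar\varepsilon,p\rangle=\sigma+o(1),\qquad\|Z^\top\bar\varepsilon\|_\infty\le2\sqrt{\log k/n},$$
together with (10) and $\liminf\sigma>0$, give $|t|=o(1+\|D\|_2)$. This proves the claim.

Finally, Theorem 1 of Raskutti et al. (2010) states that, with probability tending to one,
$$\|Zx\|_2\ge\tfrac14\|x\|_2-9\sqrt{\tfrac{\log k}n}\,\|x\|_1\qquad\text{for all }x\in\mathbb R^k.$$
Taking $x=D$ yields $\|D\|_2=o(1+\|D\|_2)$, so $\|D\|_2\to0$. ∎

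In case (a), feature $j$ survives the thresholding exactly when $q>q_0G(|\beta_j^*|)$. The first feature therefore enters at $q=q_0/\|\beta^*\|_\infty^2$. Selection here refers to the Euclidean limit, since $\hat\beta$ itself need not have zero entries.

**Corollary 1 (Error formula).** *In case (a) of Theorem 1, every $s$-sparse signal satisfies $\|\hat\beta-\beta^*\|_2\le\sqrt{sq_0/q}+o_P(1)$. If $\sigma=0$ and $\beta^*$ is flat $s$-sparse, then*
$$\|\hat\beta-\beta^*\|_2=\min\left\{1,\frac{sq_0}q\right\}+o_P(1).$$

*Proof.* The error is $\|c\|_2+o_P(1)$, where $\|c\|_2^2\le s\tau^2$ and $\gamma\tau^2=\tau^2G(\tau)\le1$. In the flat noiseless case, $G(t)=\min\{t^{-2},\sqrt s/t\}$. If $\gamma\le s$, then $\tau\ge1/\sqrt s$ and $c=\beta^*$. Otherwise $\tau=\sqrt s/\gamma$ and $\|c\|_2=s/\gamma$. ∎

**Remark.** The proof of case (a) uses only that $F(\beta)\ge\max\{\|y-X\beta\|_2,N(\beta)\}$ and that $F=N$ on interpolants. The sample-by-sample objective of Rice et al. (2021), with squared loss and $\zeta$ uniform on $[-\rho,\rho]^k$, is $\sum_i\|y_i-\langle x_i+\zeta,\beta\rangle\|_{L_q}^2$, where $x_i$ is the $i$-th row of $X$. Its square root has both properties for the norm $N$ of the offset set. Theorem 1(a) and Corollary 1 therefore hold for it, with $q_0=3k/n$.

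### 5.3 The Order Required by Other Uncertainty Sets

The next bounds are non-asymptotic. They hold simultaneously for all feature-symmetric sets, so the set and its radius may be chosen after seeing the data.

**Theorem 2 (Symmetric sets).** *Let $n\le k/25$. With probability at least $1-e^{-k/250}$ over $X$, the following hold for all $y$, all $q\in[2,\infty)$ and all feature-symmetric uncertainty sets.*

*a) For every nonempty $S$, $\ \|\hat\beta_S\|_1\le6\|y\|_2\sqrt{\max\{|S|,q/2\}/k}$.*

*b) If $q\le k$, then $\|\hat\beta\|_2\le C\|y\|_2\big(1+\sqrt{q/d}\big)/\sqrt k$.*

*Proof.* We compare $\hat\beta$ with an interpolant whose entries are uniformly small, known as a Kashin representation (Lyubarskii and Vershynin 2010). The min-max inequality of Gordon (1985) gives
$$\mathbb E\min_{\|u\|_2=1}\|X^\top u\|_1\ge k\sqrt{2/\pi}-\sqrt{nk}\ge0.59k.$$
The minimum is a $\sqrt k$-Lipschitz function of $X$. By Gaussian concentration, it is at least $k/2$ with the stated probability.

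On this event, comparing support functions shows that $X[-1,1]^k$ contains the Euclidean ball of radius $k/2$. Every $y$ then equals $Xb$ for some $b$ with $\|b\|_\infty\le2\|y\|_2/k$. By Lemmas 1 and 5(a),
$$N(\hat\beta)\le F(\hat\beta)\le F(b)=N(b)\le2\varphi(k)\|y\|_2/k.$$
Now apply the lower bounds in Lemma 5(a), followed by parts (b) and (c) respectively. ∎

In our model $\|y\|_2^2=(1+o_P(1))n$. For $n=o(k)$, part (b) thus gives $\|\hat\beta\|_2\to0$ whenever $q=o(dk/n)$. This covers the range $\gamma\to0$ omitted from Theorem 1. It also covers all symmetric sets of Bertsimas and Ma (2023) when $q=o(k)$. The batch sets show that the dependence on $d$ is optimal.

**Remark.** One may instead average the squared loss over the worst $\alpha$-fraction of $\mathcal U$, which is its conditional value at risk. This objective is at least $\lambda\|\beta\|_2^2$. By Hölder's inequality, it is at most $eF(\beta)^2$ for $q=\max\{2,2\log(1/\alpha)\}$. The proof of part (b) therefore applies. For the box or the lasso set, the minimizer tends to zero whenever $n$ and $\log(1/\alpha)$ are $o(k)$.

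**Corollary 2 (Optimal order).** *Let $\sigma=0$, $s\log k=o(n)$ and $n=o(k)$, and fix $0<\epsilon<1$.*

*a) For the offset set with $\rho=\sqrt{\log k/n}$ and $q=4sk/(\epsilon^2n)$, each $s$-sparse signal is estimated with error at most $\epsilon$, with probability tending to one.*

*b) If $q\le(1-\epsilon)^2sk/(20n)$ and the signal is flat $s$-sparse, then with probability tending to one, every feature-symmetric set gives error greater than $\epsilon$.*

*Proof.* Part (a) is Corollary 1 with $q_0=3k/n$. For (b), apply Theorem 2(a) to the support $S$:
$$\langle\hat\beta,\beta^*\rangle\le\frac{\|\hat\beta_S\|_1}{\sqrt s}\le\frac{6(1-\epsilon)}{\sqrt{40}}+o_P(1).$$
The error is at least $1-\langle\hat\beta,\beta^*\rangle$, and $6<\sqrt{40}$. ∎

Our last result removes all symmetry assumptions. The set need not be centered at the origin.

**Theorem 3 (Non-symmetric sets).** *Let $\mathcal U$ be any uncertainty set that does not depend on the data, let $2\le q<\infty$, and let $0<\delta<1$. Write $\hat\beta_\rho$ for the estimator over $\rho\,\mathcal U$. There is an index $j$ such that, for $y=X\mathbf e_j$,*
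$$\mathbb P\big(\|\hat\beta_\rho-\mathbf e_j\|_2\le1-\delta\ \text{ for some }\rho>0\big)\le\frac{34\,nq}{\delta^4k}.$$

*Proof.* We may assume $n\le\delta k/10$, since otherwise the bound exceeds one. Choose $j$ attaining the maximum $L>0$ in (1). With $E_0$ from Lemma 6, let
$$E=E_0\cap\mathbf e_j^\perp\cap\ker\bar\Delta,\qquad m=\dim E\ge\delta k-n-1.$$
Then $m\ge0.8\delta k$ and $m-n-1\ge0.6\delta k$.

The restriction of $X$ to $E$ is a standard Gaussian matrix independent of $y$. Let $b$ be the solution of $Xb=y$ in $E$ with least Euclidean norm. Its law is rotation invariant in $E$, and the formula for the mean of an inverse Wishart matrix gives $\mathbb E\|b\|_2^2=n/(m-n-1)$. By Lemma 6,
$$\mathbb EN(b)^2=\frac n{m-n-1}\cdot\frac{\mathbb EN(g_E)^2}m\le\frac{8.5\,nq}{\delta^4k}L^2.$$
Since $\bar\Delta b=0$, Lemma 1 gives $N(\hat\beta_\rho)\le2N(b)$ for every $\rho>0$. On the other hand, $\|\hat\beta_\rho-\mathbf e_j\|_2\le1-\delta$ implies $N(\hat\beta_\rho)\ge L$. The event in the theorem thus implies $N(b)\ge L/2$, and Markov's inequality finishes the proof. ∎

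When $q=o(k/n)$, some one-sparse signal is therefore estimated no better asymptotically than by the zero vector, even without noise and with the best radius. Corollary 2(a) with $s=1$ shows that the order $k/n$ is optimal.

## 6 Conclusions

We have located the point between averaged and worst-case robust regression at which feature selection begins. For flat $s$-sparse signals without noise and small radii, it is $q=sk$ for the lasso set, $q=3sk$ for the box, and $q=3sk/n$ for the offset set. The last value is optimal up to a constant among feature-symmetric sets, and among all sets fixed in advance when $s=1$. The box and the offset set give identical ridge problems, so the ridge strength alone does not determine when a set selects features. The dependence among the perturbations of different samples also matters.

Our results assume an isotropic Gaussian design, and the exact formula for batch sets assumes a small radius. For non-symmetric sets and growing $s$, we place the optimal order between $k/n$ and $sk/n$ but do not determine it.

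## Appendix

### A Proof for Lemma 2

Let $\Psi_m$ be the log moment generating function of one coordinate of a uniform point in the unit ball of $\mathbb R^m$, and let $\nu=m/2$. Write $I_\nu$ for the modified Bessel function and $j_{\nu,l}$ for the positive zeros of the Bessel function of order $\nu$. Classical identities (Watson 1944) give
$$e^{\Psi_m(t)}=\Gamma(\nu+1)(2/t)^\nu I_\nu(t)=\prod_l\left(1+\frac{t^2}{j_{\nu,l}^2}\right),\qquad\sum_l\frac2{j_{\nu,l}^2}=\frac1{m+2}.$$
Differentiating the logarithm of the product twice gives $\Psi_m''\le1/(m+2)$, and $\Psi_m''\ge0$ by convexity. In particular, $\Psi_m(t)\le t^2/(2(m+2))$.

Also $\Psi_m'=I_{\nu+1}/I_\nu$. This is at most $1$, because it is a mean of a variable bounded by $1$. For $t>0$, the recurrence $I_\nu=I_{\nu+2}+\frac{2(\nu+1)}tI_{\nu+1}$ gives
$$\frac1{\Psi_m'(t)}=\Psi_{m+2}'(t)+\frac{m+2}t\le1+\frac{m+2}t.$$
Taking $m=n$ and using rotation invariance proves the lemma for the lasso set.

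For a batch set, $\Xi_1=d^{-1/2}\sum_{i=1}^d\omega_if_i$. Here the $f_i$ are the normalized indicators of the batches, and the $\omega_i$ are independent and uniform on $[-1,1]$. Hence
$$\log\mathbb E\exp\langle x,\Xi_1\rangle=\sum_i\Psi_1\big(\langle x,f_i\rangle/\sqrt d\big)\le\frac{\|x\|_2^2}{6d}.$$
For $u=\mathbf 1/\sqrt n$ we get $\Psi(t)=d\,\Psi_1(t/d)$. The bounds for $m=1$ give the remaining claims with $v=1/(3d)$. ∎

### B Proof for Lemma 5

**a)** The norm $N$ is invariant under permutations and sign changes of coordinates. The upper bound holds because the cube is the convex hull of the sign vectors. Distinct columns are uncorrelated, so $N(\beta)\ge\|\Delta\beta\|_{L_2}=\sqrt\lambda\|\beta\|_2$.

For the remaining bound, make the entries of $\beta$ nonnegative, and then average over sign changes outside $S$ and permutations within $S$. The result is $(\|\beta_S\|_1/s)\mathbf 1_S$, and averaging does not increase $N$.

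**b)** For $s\le t\le k$, the indicator of a $t$-set is $t/s$ times the average of the indicators of its $s$-subsets. Thus $\varphi(s)/s$ is nonincreasing. Put $m=\lfloor q/2\rfloor$ and $t=\max\{s,m\}$. If $t\ge k$, the claim follows from $\varphi(k)\le k\varphi(s)/s$.

If $t<k$, we compare a random sum with a random partial sum, as in Johnson et al. (1979). Let $\omega$ be uniform on $\{-1,1\}^k$, and let $S$ be an independent uniform $t$-subset. For fixed $a\in\mathbb R^k$, the nonzero terms in the expansion of $\mathbb E\langle a,\omega\rangle^{2m}$ are positive and involve $l\le m$ indices each. Those indices all lie in $S$ with probability
$$\prod_{i<l}\frac{t-i}{k-i}\ge\frac{(t!)^{l/t}}{k^l}\ge\left(\frac t{ek}\right)^m.$$
Hence $\mathbb E\langle a,\omega\rangle^{2m}\le(ek/t)^m\,\mathbb E\langle a,\omega_S\rangle^{2m}$. Fix $\Delta$, take $a=\Delta^\top g$, and average over a standard Gaussian $g$. This gives
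$$\mathbb E_\omega\|\Delta\omega\|_2^{2m}\le(ek/t)^m\,\mathbb E_{\omega,S}\|\Delta\omega_S\|_2^{2m}.$$
By the Kahane–Khintchine inequality (de la Peña and Giné 1999), the $L_q$ norm of a vector-valued Rademacher sum is at most $\sqrt{(q-1)/(2m-1)}\le\sqrt3$ times its $L_{2m}$ norm. Apply this on the left and Jensen's inequality on the right, and then integrate $q$-th powers over $\Delta$. We obtain
$$\varphi(k)\le\sqrt{3ek/t}\;\varphi(t)\le3\sqrt{kt}\;\varphi(s)/s.$$

**c)** We use two known inequalities. Every log-concave random vector $Y$ satisfies Paouris' inequality (Adamczak et al. 2014):
$$\|Y\|_{L_q}\le C\Big(\mathbb E\|Y\|_2+\sup_{\|u\|_2=1}\|\langle u,Y\rangle\|_{L_q}\Big).$$
If $V$ is log-concave, invariant under coordinate sign changes, and has identity covariance, then (Bobkov and Nazarov 2003; see Latała 2012)
$$\|\langle a,V\rangle\|_{L_q}\le C\big(\sqrt q\,\|a\|_2+q\|a\|_\infty\big).$$
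Take $Y=\Delta\mathbf 1$. It is log-concave because $\mathcal U$ is convex, and $\mathbb E\|Y\|_2\le\sqrt{\lambda k}$. For a unit vector $u$, the vector $\Delta^\top u$ is log-concave and sign invariant, with covariance $(u^\top\Sigma u)I\preceq(\lambda/d)I$. For $q\le k$, the second inequality gives
$$\|\langle u,Y\rangle\|_{L_q}\le C\sqrt{\lambda/d}\,\big(\sqrt{qk}+q\big)\le2C\sqrt{\lambda qk/d}.$$
Substituting into the first inequality proves the claim. ∎
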